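# The Size of Decision List Machines on Smooth Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many balls the decision list machine and the set covering machine need to reach error $\epsilon$ when the two classes are separated by a smooth surface in $\mathbb R^n$. On a generic surface, the set covering machine needs order $\epsilon^{-(n-1)/2}$ balls, the classical rate of polytope approximation. We show that $O(\epsilon^{-(\sqrt2-1)n})$ data-dependent balls suffice for a decision list on every $C^3$ surface. This is polynomially fewer for all $n\ge6$. On ellipsoids with distinct axes, we prove that the optimal exponent is $n/4+O(1)$, so the list has roughly the square root of the size of the best set covering machine. We also show that, in high dimension, these savings require polynomially many alternations.

## 1 Introduction

The decision list machine (DLM) was proposed by Sokolova, Marchand, Japkowicz and Shawe-Taylor (2002) as an extension of the set covering machine (SCM) of Marchand and Shawe-Taylor (2002). Both build a sparse classifier from balls centered on training examples. The SCM forms a conjunction or a disjunction. The DLM forms a decision list (Rivest, 1987), whose outputs may alternate between the two classes. The risk bounds for the DLM, including the later ones of Marchand and Sokolova (2005), reward a small number of balls. They do not say whether alternations can reduce that number on an ordinary classification problem.

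We study this question when the boundary between the classes is smooth. At first sight alternations should not help. A tangent sphere typically stays within $\epsilon$ of the boundary over a patch of diameter $\sqrt\epsilon$, and there are about $\epsilon^{-(n-1)/2}$ such patches. This is the rate for approximating a convex body by a polytope (Dudley, 1974), and it is sharp for smooth convex bodies (Gruber, 1993). The usual approximation of a smooth function by a difference of two maxima of affine functions also spends one piece per patch (see Balázs, 2025).

We confirm this rate for the SCM, but show that the DLM has a smaller exponent, by an amount proportional to the dimension. Relative to a sphere of intermediate curvature, even a convex surface looks like a saddle $|u|^2-|v|^2$. The negative balls then need to resolve only $u$, and the positive balls only $v$. By alternating, the list compares the two resulting numbers.

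We also prove that the exponent can at best be halved, up to an additive constant. This lower bound holds even for decision trees of balls. To our knowledge, no previous construction with balls improves on the exponent $(n-1)/2$ for general smooth boundaries, and the lower bound is also new.

## 2 Decision Lists of Balls on a Smooth Boundary

Let $n\ge3$ and $d=n-1$. The input space $X$ is a closed ball of $\mathbb R^n$ with the Euclidean metric. The positive class is a compact domain $K$ in the interior of $X$, whose boundary $\Gamma$ is a $C^2$ hypersurface. Examples are drawn from a density on $X$ that is bounded above and below by positive constants, and are labeled by $K$. The constants $c,C>0$, and those implicit in $O(\cdot)$, may depend on $X$, $K$ and the density. We always take $\epsilon$ sufficiently small.

A *spherical function* is a function $q(x)=A|x|^2+b\cdot x+\gamma$. A *rule* consists of a test $q(x)\ge0$ or $q(x)>0$ and an output label. A DLM is a list of rules followed by a default label, and it returns the output of the first rule that fires. A *block* is a maximal run of rules with the same output, so a list with $a$ blocks has $a-1$ alternations. An SCM is a list with one block.

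Our lower bounds allow all these rules, and hence the inside and the outside of any ball. Our upper bounds use only *data-dependent balls*: the rule fires inside a ball centered on a training example and outputs the label of that example. One center may be used with several radii, as in the feature set of Sokolova et al. (2002, Section 3).

For the upper bounds we assume that the training set is *dense*, meaning that every point of $X$ is within $c_0\epsilon$ of an example, for a small constant $c_0$. By a union bound over a net of $X$, this holds with probability $1-\delta$ for $C\epsilon^{-n}\ln(1/(\epsilon\delta))$ examples.

Let $\sigma$ be the signed distance to $\Gamma$, positive inside $K$. A list is *$\epsilon$-accurate* if it correctly classifies every $x\in X$ with $|\sigma(x)|\ge\epsilon$. Its generalization error is then $O(\epsilon)$.

Let $\nu_y$ be the inward unit normal at $y\in\Gamma$. Since $\sigma$ is Lipschitz, and is $C^2$ near $\Gamma$, there is a constant $C_0$ such that

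$$|\sigma(y+w)-\nu_y\cdot w|\le C_0|w|^2\qquad\text{for all } w. \tag{1}$$

Near $y$ we use orthonormal coordinates $w=(p,z)\in\mathbb R^d\times\mathbb R$, with $z=\nu_y\cdot w$, in which $K=\{z\ge f(p)\}$ and

$$f(0)=0,\qquad \nabla f(0)=0,\qquad \nabla^2f(0)=\mathrm{diag}(\kappa_1,\dots,\kappa_d).$$

Here $\kappa_1\ge\dots\ge\kappa_d$ are the principal curvatures. By compactness, these charts have a uniform size, and $f$ has uniform $C^s$ bounds when $\Gamma$ is $C^s$. The number $z-f(p)$ has the same sign as $\sigma(y+w)$ and at least the same modulus.

## 3 Building a List from Local Models

We first reduce the construction of a list to a local problem. Fix a constant $B\ge1$. A *local model of radius $h$ and size $J$* assigns to each $y\in\Gamma$ two nonempty sets $\mathcal G_y^+$ and $\mathcal G_y^-$. Each set contains at most $J$ functions

$$g(w)=A|w|^2+b\cdot w+\gamma,\qquad |A|\le B,\quad |b|\le Bh,\quad |\gamma|\le Bh^2 .$$

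Whenever $|w|\le h$ and $|\sigma(y+w)|\ge\epsilon$, we require that

$$\Delta_y(w)\stackrel{\rm def}=\nu_y\cdot w+\max_{g\in\mathcal G_y^+}g(w)-\max_{g\in\mathcal G_y^-}g(w)$$

have the sign of $\sigma(y+w)$ and modulus at least $\epsilon/B$.

Figure 1 turns a local model into a list. A common penalty $M|w|^2$ prevents the functions attached to $y$ from interfering far from $y$. A decreasing threshold then detects which class has the larger maximum.

---

**Construction SweepDLM**

Input: A local model of radius $h$ and a dense training set.

Parameters: $B'=2B+C_0$, a large constant $M\ge\max\{3B'+7,\,32C_0\}$, $\sigma_0=1/(16M)$, $T=(B'+6)h^2$, and $\eta=\epsilon/(2B)$.

1. Cover $\{x\in X:|\sigma(x)|\ge\sigma_0\}$ by $O(1)$ data-dependent balls of radius $\sigma_0/3$ that meet this set. Begin the list with them.
2. Choose an $(h/\sqrt M)$-net of $\Gamma$ with $O(h^{-d})$ points. For each net point $y$, each sign, and each $g\in\mathcal G_y^\pm$, form the function
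$$q(x)=\pm\tfrac12\nu_y\cdot w+g(w)-M|w|^2,\qquad w=x-y,$$
and assign it to the class $\pm$.
3. Write each $q$ as $\text{const}-(M-A)|x-o|^2$. Replace $o$ by the nearest training example, and call the result $q^*$.
4. For each multiple $\tau$ of $\eta$ in $[-T,T]$, in decreasing order, append the nonempty balls $\{q^*\ge\tau\}$ of class $+$ and then those of class $-$. Choose any default label.

Figure 1: From a local model to a decision list.

---

**Lemma 1** *For each $B$ there is an $h_0>0$ with the following property. If $\sqrt\epsilon\le h\le h_0$, then SweepDLM turns a local model of radius $h$ and size $J$ into an $\epsilon$-accurate DLM with $O(h^2/\epsilon)$ blocks and $O(Jh^{-d}\cdot h^2/\epsilon)$ data-dependent balls.*

**Proof** There are $O(h^2/\epsilon)$ thresholds, which gives both counts.

We next check that the centers have the right labels. Take $h_0\le1/(4B)$. We have $o-y=(b\pm\nu_y/2)/(2(M-A))$ with $|b|\le1/4$ and $M/2\le M-A\le2M$. Hence $|o-y|\le1/M$ and $\pm\nu_y\cdot(o-y)\ge1/(16M)$. By (1), $\pm\sigma(o)\ge1/(32M)$. Moreover, $o\in X$ when $M$ is large. The nearest example therefore has label $\pm$. If $c_0$ is small, we also have $|q^*-q|\le\eta/2$ on $X$.

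Each ball of step 1 lies on one side of $\Gamma$ and so makes no error. By symmetry, it remains to consider a point $x$ outside these balls with $\epsilon\le\sigma(x)\le\sigma_0$. By (1) and the bounds on $g$, each function of class $\pm$ satisfies

$$\Big|\,q(x)\mp\tfrac12\sigma(x)+M|w|^2\Big|\le B'(|w|^2+h^2). \tag{2}$$

Let $F^\pm$ be the largest value of $q(x)$ in class $\pm$. Some net point has $|w|^2\le2\sigma(x)^2+2h^2/M$, so (2) gives

$$F^+\ge\tfrac12\sigma(x)-4M\sigma(x)^2-(B'+4)h^2\ge-T+2h^2 .$$

Now let $q$ be of class $-$. By (2), $q(x)\le B'h^2\le T-2h^2$. If $|w|>h$, then (2) also gives $q(x)\le-(B'+7)h^2\le F^+-2\eta$. If $|w|\le h$, then some function of class $+$ attached to the same $y$ exceeds $q(x)$ by at least $\Delta_y(w)\ge2\eta$. Thus $F^-\le F^+-2\eta$.

Since $\eta\le h^2/2$, the corresponding maxima of the functions $q^*$ satisfy

$$F^-_*\le F^+_*-\eta,\qquad F^-_*\le T-\eta,\qquad F^+_*\ge-T+\eta .$$

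Some threshold therefore lies in $(F^-_*,F^+_*]$. A positive rule fires at that threshold, and no negative rule fires there or earlier. ∎

Several ingredients have precedents. DiCicco, Podolskii and Reichman (2024, Lemma 1) convert a comparison of two minima of linear forms with bounded integer weights into a linear decision list, and step 4 is a conversion of the same kind. Placing two families in orthogonal subspaces is the idea of Lenz's unit-distance construction. Splitting a quadratic form at its median eigenvalue is the classical way to find round sections of an ellipsoid. See Matoušek (2002) for both, and for the lifting map of Section 5. Finally, Pirani (2026) studies how the choice of a difference-of-convex decomposition affects approximation by cutting planes.

## 4 Upper Bounds on the Number of Balls

We now construct local models from tangent planes. Let $\varphi$ be convex on $[-h,h]^l$, with $\varphi(0)=0$, $\nabla\varphi(0)=0$, and $\nabla^2\varphi\preceq\mathrm{diag}(\beta_1,\dots,\beta_l)$ for bounded $\beta_i$. Fix any constant $c>0$. By Taylor's formula, there is a grid of

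$$O\Big(\prod_i\big(1+h\sqrt{\beta_i/\epsilon}\,\big)\Big) \tag{3}$$

points such that the maximum of the tangent planes at these points lies between $\varphi-c\epsilon$ and $\varphi$. These planes have slopes $O(h)$ and intercepts $O(h^2)$, as a local model requires.

On a general surface we divide the work unequally. The negative balls handle an exact quadratic in some of the variables. The positive balls handle the rest, including the Taylor remainder.

**Theorem 1** *If $\Gamma$ is $C^3$, there is an $\epsilon$-accurate DLM with $O(\epsilon^{-(\sqrt2-1)n})$ data-dependent balls.*

**Proof** Let $\alpha=1-1/\sqrt2$, $h=\epsilon^\alpha$ and $j=\lceil2\alpha d\rceil\le d$. Since $1/4<\alpha<1/3$, we have $h^4=o(\epsilon)$ and $h^3\ge\epsilon$. In the chart at $y$, let $\omega=Ch$ bound $\|\nabla^2f(p)-\nabla^2f(0)\|$ on $[-h,h]^d$. Define

$$\lambda=\frac{\kappa_j+\omega}2,\qquad \varphi^-(p)=\frac12\sum_{i<j}(\kappa_i-\kappa_j)p_i^2,\qquad \varphi^+(p)=\varphi^-(p)+\lambda|p|^2-f(p).$$

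The Hessian of $\varphi^+$ is $\mathrm{diag}(0,\dots,0,\kappa_j-\kappa_{j+1},\dots,\kappa_j-\kappa_d)$ plus a matrix between $0$ and $2\omega I$. Hence both functions are convex, and for $\varphi^+$ we may take $\beta_i=O(h)$ when $i\le j$.

Approximate both functions to within $\epsilon/8$ by tangent planes. Let $\mathcal G_y^+$ consist of the planes of $\varphi^+$. Let $\mathcal G_y^-$ consist of the planes of $\varphi^-$, each increased by $\lambda|w|^2$. Writing $\zeta=z-f(p)$, we obtain

$$|\Delta_y(w)-\zeta|\le|\lambda|z^2+\epsilon/4\le C(\zeta^2+h^4)+\epsilon/4. \tag{4}$$

If $|w|\le h$ and $|\sigma(y+w)|\ge\epsilon$, then $\epsilon\le|\zeta|\le Ch$, so the right side is at most $|\zeta|/2$. We therefore have a local model.

By (3), $|\mathcal G_y^-|=O((h/\sqrt\epsilon)^{j-1})$ and $|\mathcal G_y^+|=O((h/\sqrt\epsilon)^d\,h^{j/2})$. After multiplication by $h^{-d}$, the exponents of $1/\epsilon$ are at most

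$$\alpha d+\big(\tfrac12-\alpha\big)2\alpha d=(\sqrt2-1)d\qquad\text{and}\qquad \tfrac12d-\alpha^2d=(\sqrt2-1)d .$$

Finally, $h^2/\epsilon=\epsilon^{-(\sqrt2-1)}$, and Lemma 1 gives the result. ∎

With one more derivative, the two classes can also share the cubic terms.

**Theorem 2** *If $\Gamma$ is $C^4$ and no principal curvature has multiplicity greater than $\mu$ at any point, there is an $\epsilon$-accurate DLM with $O(\epsilon^{-(3n+1+2\mu)/8})$ data-dependent balls.*

**Proof** Let $j=\lceil d/2\rceil$ and $\lambda=\kappa_j/2$. Cover $\{1,\dots,d\}$ by its subsets $I^-=\{i<j+\mu\}$ and $I^+=\{i>j-\mu\}$, each of size at most $d/2+\mu$. By compactness, $|\kappa_i-\kappa_j|\ge c$ on $\Gamma$ whenever $|i-j|\ge\mu$. Hence we can write $\kappa_i/2-\lambda=\beta_i^--\beta_i^+$, where $\beta_i^\pm\in[c,C]$ for $i\in I^\pm$ and $\beta_i^\pm=0$ otherwise.

Every cubic monomial has at least two of its three indices in $I^-$, or at least two in $I^+$. Thus, on $[-h,h]^d$,

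$$f=\lambda|p|^2+\varphi^--\varphi^++O(h^4),$$

where $\varphi^\pm$ is $\sum_i\beta_i^\pm p_i^2$ plus a cubic form that is affine in the variables outside $I^\pm$.

Fix a sign and write $p=(u,v)$, where $u$ collects the variables in $I^\pm$. Then $\varphi^\pm=\varphi_0(u)+v\cdot R(u)$, where the components of $R$ are quadratic forms and $cI\preceq\nabla^2\varphi_0\preceq CI$ for small $h$. The tangent plane $\ell$ of $\varphi^\pm$ at $(u_0,0)$ satisfies

$$c|u-u_0|^2-Ch^2|u-u_0|\ \le\ \varphi^\pm-\ell\ \le\ C|u-u_0|^2+Ch^2|u-u_0| .$$

The left side is always at least $-O(h^4)$. Letting $u_0$ range over a grid of mesh $h^2$, we obtain $J=O(h^{-d/2-\mu})$ planes whose maximum is $\varphi^\pm+O(h^4)$.

Form $\mathcal G_y^\pm$ as in Theorem 1, with $h$ a small constant times $\epsilon^{1/4}$. Then (4) holds, and its right side is again at most $|\zeta|/2$. Lemma 1 gives $O(h^{-3d/2-\mu-2})$ balls. ∎

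On an ellipsoid there is no remainder, so the patches may have constant size. Smaller patches give a tradeoff between size and alternations.

**Theorem 3** *Let $K$ be an ellipsoid and let $1\le a\le1/\epsilon$. There is an $\epsilon$-accurate DLM with $O(a)$ blocks and*

$$O\big(\epsilon^{-(n-1)/2}\,a^{-(\lceil n/2\rceil-3)/2}\big)$$

*data-dependent balls. In particular, $O(\epsilon^{-\lfloor n/2\rfloor/2-1})$ balls suffice.*

**Proof** Write $K=\{x^\top Qx\le1\}$, where $Q$ is diagonal with nonincreasing entries. For $y\in\Gamma$, let $Q_y=Q/(2|Qy|)=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. For $x=y+w$,

$$\frac{1-x^\top Qx}{2|Qy|}=\nu_y\cdot w-w^\top Q_yw. \tag{5}$$

This number has the sign of $\sigma(x)$ and modulus at least $c|\sigma(x)|$. With $j=\lceil n/2\rceil$, it equals

$$\nu_y\cdot w+\sum_{i>j}(\lambda_j-\lambda_i)w_i^2-\Big(\lambda_j|w|^2+\sum_{i<j}(\lambda_i-\lambda_j)w_i^2\Big).$$

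Each sum is convex and involves at most $\lfloor n/2\rfloor$ variables. Replacing the sums by maxima of tangent planes gives a local model of size $O((h/\sqrt\epsilon)^{\lfloor n/2\rfloor})$. Apply Lemma 1 with $h=\min\{\sqrt{a\epsilon},h_0\}$. The last claim is the case $a=1/\epsilon$. ∎

## 5 Lower Bounds on the Number of Balls

Some hypothesis on $\Gamma$ is now necessary, since one ball represents a sphere exactly. Fix $y\in\Gamma$ and make it the origin of its chart. Put $x_s(p)=(p,f(p)+s)$ and, for a spherical function $q$, put $\tilde q(p)=q(x_0(p))$.

We call $y$ *ordinary* if $\nabla^2\tilde q(0)$ is negative definite for every nonzero spherical function $q$ with $q(y)=0$ and $q\le0$ on $\Gamma$. Any such $q$ has the form $A|w|^2+\beta z$, and $\nabla^2\tilde q(0)=\mathrm{diag}(2A+\beta\kappa_i)\preceq0$. Ordinary points exist in the following two cases.

*Generic surfaces.* Suppose that $\Gamma$ is $C^3$ and $\partial_1^3f(0)\,\partial_d^3f(0)\ne0$. If the Hessian above is singular, then $\beta\neq0$ and its first or last entry vanishes. Along the corresponding axis, $\tilde q$ begins with a nonzero cubic term and changes sign, which is impossible. So $y$ is ordinary.

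*Ellipsoids with distinct axes.* Take a point $y$ with no zero coordinate in the basis that diagonalizes $Q$. By (5), $q=w^\top Dw$ on $\Gamma$, where $D=AI+\beta Q_y$. Every nontangent line through $y$ meets $\Gamma$ again, so $D\preceq0$. At most one diagonal entry of $D$ vanishes, and no coordinate direction is tangent at $y$. Hence $D$ is negative definite on the tangent space, and $y$ is ordinary. In addition, the principal curvatures are distinct at the end of an axis.

Both proofs below use a small fixed cube $U\subset\mathbb R^d$ centered at $0$. Consider a classifier with generalization error at most $\epsilon$. Averaging over $t\in[C\epsilon,2C\epsilon]$, for a large $C$, gives a value of $t$ such that $x_t(p)$ and $x_{-t}(p)$ are both correctly classified for at least $9/10$ of the points $p\in U$. We fix this $t$ and call these points *correct*.

We first show that a list with few blocks must use balls that are almost tangent to $\Gamma$.

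**Theorem 4** *Consider a list with $r$ rules, $a$ blocks, and generalization error at most $\epsilon$.*

*(i) If $\Gamma$ has an ordinary point and the list is an SCM, then $r\ge c\,\epsilon^{-(n-1)/2}$.*

*(ii) If the principal curvatures are distinct at some point, then $r\ge c\,(a\epsilon)^{-(n-2)/2}$.*

**Proof** We work at the point given by the hypothesis. We may assume that every $q$ has a coefficient vector of norm one. Then the functions $\tilde q$ have uniform $C^2$ bounds, and $|q(x_{\pm t}(p))-\tilde q(p)|<\tau$ for some $\tau=Ct$.

Assign each correct $p$ to the first rule $q$ that fires on $x_t(p)$ or on $x_{-t}(p)$. The two points receive different labels, so this rule exists and fires on only one of them. Hence $|\tilde q(p)|\le\tau$. Moreover,

$$\tilde q'(p)\le\tau\quad\text{for every rule $q'$ in the same block}, \tag{6}$$

since otherwise that block would label both points.

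Let $\rho=L\sqrt{a\tau}$ for a large constant $L$. We may assume that $\rho$ is below a small constant, since otherwise the claimed bounds are trivial. Call $p$ *steep* if its rule has $|\partial_l\tilde q(p)|\ge\rho$ for some $l$.

Fix a block, an index $l$ and a sign, say $\partial_l\tilde q(p)\ge\rho$, and let $e_l$ be the $l$th unit vector. Taylor's formula gives

$$\tilde q(p+se_l)\ge-\tau+\rho s/2>\tau\qquad\text{for }4\tau/\rho<s\le c\rho .$$

By (6), these points $p+se_l$ are not assigned to this block. Thus, in any segment of length $c\rho$ parallel to $e_l$, the steep points under consideration form a set of diameter at most $4\tau/\rho$. By Fubini's theorem their measure is $O(\tau/\rho^2)$.

Summing over blocks, indices and signs, the steep points have measure $O(1/L^2)$. For $L$ large, at least $8/10$ of $U$ is therefore covered by the $r$ sets

$$E_q=\{p\in U:\ |\tilde q(p)|\le\tau,\ \|\nabla\tilde q(p)\|_\infty\le\rho\}.$$

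It suffices to show that $|E_q|=O(\rho^d)$ in case (i) and $|E_q|=O(\rho^{d-1})$ in case (ii).

(i) There is a $\theta>0$ with the following property: if a normalized $q$ satisfies $q\le\theta$ on $\Gamma$, and $\tilde q\ge-\theta$ somewhere in $[-\theta,\theta]^d$, then $\nabla^2\tilde q\preceq-\theta I$ throughout that cube. Otherwise, a limit of counterexamples as $\theta\to0$ would contradict the definition of an ordinary point. Take $U$ to be this cube.

Every rule of the SCM satisfies $q\le\theta$ on $\Gamma$. Otherwise a ball of constant radius around a point of $\Gamma$ would receive a single label, and the error would be bounded below. So $\tilde q$ is strongly concave on $U$ whenever $E_q$ is nonempty, and $E_q$ has diameter $O(\rho)$.

(ii) Write $q=A|x|^2+b\cdot p+\beta z+\gamma$. If $E_q$ is nonempty, then $|b|+|\gamma|\le C(|A|+|\beta|+\rho+\tau)$, so normalization forces $|A|+|\beta|\ge c$. Since the $\kappa_i$ are distinct, all but at most one of the numbers $2A+\beta\kappa_i$ have modulus at least $c(|A|+|\beta|)$. If $U$ is small enough, $\nabla^2\tilde q$ differs from $\mathrm{diag}(2A+\beta\kappa_i)$ on $U$ by at most half of this amount in operator norm.

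Fix the value of the exceptional coordinate. As a map of the other $d-1$ coordinates, the gradient in those coordinates multiplies distances by at least a positive constant. Each such section of $E_q$ has diameter $O(\rho)$, so $|E_q|=O(\rho^{d-1})$. ∎

Unlimited alternations require a different argument. After lifting to $\mathbb R^{n+1}$, a list with $r$ rules becomes a partition into $r+1$ convex cells. We cannot bound the part of the boundary served by a single cell, because the default cell of an SCM serves all of it. Instead, we show that the two classes cannot both have large cells. If they did, each class would occupy more than half of one test surface in the lifted space.

**Theorem 5** *Let $k=\lfloor(n-1)/2\rfloor$, and suppose that $\kappa_k>\kappa_{k+1}$ at some point of $\Gamma$. Then every DLM with generalization error at most $\epsilon$ has at least $c\,\epsilon^{-k/2}$ rules. The same bound holds for the number of leaves of a decision tree with spherical tests.*

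**Proof** Work at the given point, and let $\lambda=(\kappa_k+\kappa_{k+1})/4$. Lift $x=(p,z)$ to

$$\hat x=(p,\ z-\lambda|x|^2,\ |x|^2)\in\mathbb R^d\times\mathbb R^2 .$$

Spherical functions are affine in $\hat x$. The list or tree therefore partitions $\mathbb R^{d+2}$ into $N$ labeled convex cells, and we must show that $N\ge ct^{-k/2}$.

Write the lift of $x_s(p)$ as $(p,\Psi_s(p))$. Near $U$, the map $\Psi_0$ is $C^2$ and $\|\Psi_{\pm t}-\Psi_0\|_{C^1}=O(t)$. The test surface is

$$G(p)=\big(p,\ \Psi_0(p)+(0,Lt)\big),\qquad p\in U .$$

We will choose the large constant $L$ first, and then a much larger constant $R$.

*Step 1: two kinds of chords.* Let $V_1$ be spanned by the first $k$ coordinates of $\mathbb R^d$, and $V_2$ by the others. As $U$ shrinks, uniformly over distinct points $p,p+e\in U$,

$$W(p,e)\stackrel{\rm def}=\frac{\Psi_0(p+e)-\Psi_0(p)-\Psi_0'(p)e}{|e|^2}=\Big(\sum_i\big(\tfrac{\kappa_i}2-\lambda\big)\frac{e_i^2}{|e|^2},\ 1\Big)+o(1).$$

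For small $U$, the first component is at least $c$ when $e\in V_1$ and at most $-c$ when $e\in V_2$, and the second lies in $[1/2,2]$. Hence any matrix $W$ with columns $W(p,v_1)$ and $W(p,v_2)$, where $v_i\in V_i$, satisfies

$$\|W^{-1}\|\le C_1,\qquad\text{and both entries of }W^{-1}(0,1)\text{ are at least }c. \tag{7}$$

*Step 2: anchored points.* For a positive cell $Z$, let $U_Z=\{p\in U:(p,\Psi_t(p))\in Z\}$. These sets are disjoint and cover at least $9/10$ of $U$. Call $p\in U_Z$ *anchored* if, for both $i=1,2$, the section $U_Z\cap(p+V_i)$ has greater measure than a ball of radius $R\sqrt t$ in $V_i$. Since $\dim V_i\ge k$, Fubini's theorem shows that the other points of $U_Z$ have measure $O((R\sqrt t)^k)$.

*Step 3: moving a cell onto the test surface.* Tile $U$ by equal cubes with side between $\sqrt t$ and $2\sqrt t$. Suppose that a tile $\Pi$ contains an anchored point $p_0$ of $U_Z$. We claim that there is a map $\Phi:\Pi\to\mathbb R^d$ such that

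$$|\Phi(p)-p|\le\delta\sqrt t,\qquad \mathrm{Lip}(\Phi-\mathrm{id})\le\delta,\qquad G(\Phi(p))\in Z\ \text{ for all }p\in U_Z\cap\Pi, \tag{8}$$

where $\delta=O(L/R)$.

Choose $v_i\in V_i$ with $|v_i|\ge R\sqrt t$ and $p_0+v_i\in U_Z$. Let $W$ have columns $W_i=W(p_0,v_i)$. Put $p=p_0+\sqrt t\,\xi$ and

$$\psi_s(\xi)=\frac{\Psi_s(p)-\Psi_0(p_0)-\Psi_0'(p_0)(p-p_0)}t .$$

This is an affine change of coordinates in the lifted space, so it preserves convexity. The tile now lies in $|\xi|\le2\sqrt d$, and the test surface is the graph of $\psi_0+(0,L)$. On $|\xi|\le3\sqrt d$, the maps $\psi_0$ and $\psi_t$ have $C^1$ norm at most a constant $C_2$ that is independent of $t$, $L$ and $R$.

Let $P(\xi)=(\xi,\psi_t(\xi))$ and $\xi_i=v_i/\sqrt t$. Then $P(\xi_i)\in Z$, $|\xi_i|\ge R$, and $\psi_t(\xi_i)=|\xi_i|^2W_i+O(1)$. Hence, for $\xi$ in the tile and $\eta\in\mathbb R^2$,

$$P(\xi)+\sum_{i=1}^2\eta_i\,\frac{P(\xi_i)-P(\xi)}{|\xi_i|^2}=\Big(\xi+E_1(\xi)\eta,\ \ \psi_t(\xi)+W\eta+E_2(\xi)\eta\Big), \tag{9}$$

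where the matrices $E_1$ and $E_2$ have $C^1$ norm $O(1/R)$. This point lies on the graph of $\psi_0+(0,L)$ exactly when

$$\eta=W^{-1}\Big[(0,L)+\psi_0\big(\xi+E_1(\xi)\eta\big)-\psi_t(\xi)-E_2(\xi)\eta\Big]. \tag{10}$$

Consider the closed disc with center $W^{-1}(0,L)$ and radius $C_1(2C_2+1)$. By (7), we can fix $L$ so that this disc always lies in the positive quadrant. For $R$ much larger than $L$, the right side of (10) maps the disc into itself, is a $1/2$-contraction in $\eta$, and is $O(1)$-Lipschitz in $\xi$. It therefore has a fixed point $\eta(\xi)$ that has positive entries, is of size $O(L)$, and is $O(1)$-Lipschitz in $\xi$.

For large $R$ we have $\sum_i\eta_i/|\xi_i|^2\le1$. So (9) is a convex combination of $P(\xi)$, $P(\xi_1)$ and $P(\xi_2)$, and it lies in $Z$ whenever $P(\xi)$ does. The map $\xi\mapsto\xi+E_1(\xi)\eta(\xi)$, written in the original coordinates, satisfies (8).

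*Step 4: counting.* Discard the points that are not anchored. Also discard the points within $\delta\sqrt t$ of the boundary of their tile, which form a fraction $O(\delta)$ of $U$. By (8), what remains of $U_Z\cap\Pi$ is mapped into $\{p\in\Pi:G(p)\in Z\}$, and its measure is multiplied by at least $(1-\delta)^d$. These images are disjoint for distinct pairs $(Z,\Pi)$. Hence the fraction of $p\in U$ for which $G(p)$ lies in a positive cell is at least

$$(1-\delta)^d\Big(\frac9{10}-C\delta-CN(R\sqrt t)^k\Big).$$

Replacing $\Psi_t$ by $\Psi_{-t}$ gives the same bound for the negative cells, on the same surface $G$. The two fractions sum to one, so the bound is at most $1/2$. Fixing $R$ so that $\delta$ is small, we conclude that $N\ge ct^{-k/2}$. ∎

## 6 Comparison of the Two Machines

The SCM attains the bound of Theorem 4(i). It suffices to take balls of a small fixed radius, tangent to $\Gamma$ from inside at the points of a $c\sqrt\epsilon$-net, together with $O(1)$ interior balls. Their centers can be moved to training examples as in Lemma 1. Table 1 collects the resulting exponents.

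| Machine | Boundary | Bound | Exponent of $1/\epsilon$ | $n=10$ | $n=20$ | $n=50$ |
|---|---|---|---|---|---|---|
| SCM | has an ordinary point | exact | $(n-1)/2$ | 4.5 | 9.5 | 24.5 |
| DLM | any $C^3$ surface | upper | $(\sqrt2-1)n$ | 4.15 | 8.29 | 20.72 |
| DLM | $C^4$ with $\mu=2$ | upper | $(3n+5)/8$ | 4.38 | 8.13 | 19.38 |
| DLM | ellipsoid | upper | $\lfloor n/2\rfloor/2+1$ | 3.5 | 6 | 13.5 |
| DLM | $\kappa_k>\kappa_{k+1}$ somewhere | lower | $\lfloor(n-1)/2\rfloor/2$ | 2 | 4.5 | 12 |

Table 1: Exponents for the number of balls needed to reach error $\epsilon$.

On an ellipsoid with distinct axes, the smallest DLM has between $c\,\epsilon^{-n/4+1/2}$ and $C\epsilon^{-n/4-1}$ balls, against order $\epsilon^{-(n-1)/2}$ for the SCM. By Theorem 4(ii), a list this short must have at least $c\,\epsilon^{-1/2+3/(n-2)}$ blocks.

The proof of Theorem 5 uses only the convexity of the lifted cells. It therefore also applies to the weighted prototype classifier that compares $F^+$ with $F^-$ directly. On an ellipsoid, our construction of that classifier uses $O(\epsilon^{-\lfloor n/2\rfloor/2})$ functions, which matches Theorem 5 exactly when $n$ is odd. For odd $n$, the remaining gap for lists is precisely the cost of the threshold sweep.

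We have not closed this additive gap, and we do not know whether the exponents of Theorems 1 and 2 are optimal. Our upper bounds are also existence results: they use knowledge of $K$ and a dense sample, and their constants depend on the dimension. Whether the greedy algorithm BuildDLM finds lists this short remains open.
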